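# Small Subclasses Govern the Complexity of Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for bandits and reinforcement learning are usually proved by fixing some models in advance. The general lower bounds of Foster, Golowich and Han (2023), based on the constrained Decision-Estimation Coefficient (DEC), instead choose models after seeing the algorithm, and may draw on the entire class. We ask how much of the difficulty of a class $\mathcal M$ is already present in its hardest subclass of $m$ models. For a finite decision space $\Pi$, we show the following.

- The DEC lower bounds at horizon $T$ are attained on a fixed subclass of $O(T\log|\Pi|)$ models. This number is optimal up to a constant factor.
- If every subclass of $m$ models can be learned in $n$ rounds, then the whole class can be learned in about $Kn$ rounds, where $K=e^{4/x}\big(1+\frac{\log|\mathcal M|}{\log(2+x)}\big)$ and $x=\frac{m}{n\log|\Pi|}$. The same law holds for regret. The exponential is necessary for small $x$, and the logarithmic saving is optimal for large $x$.
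- Beyond a polynomial threshold, the complexity of the hardest subclass therefore grows at most linearly in $\log m$. Every growth pattern obeying this constraint occurs.

The reduction uses algorithms for subclasses as black boxes. It matches the DEC upper bound at polynomial $m$, can improve on it polynomially at larger $m$, and extends to unobserved rewards.

## 1 Introduction

A central task in the theory of decision making is to explain what makes a model class hard to learn. In classical estimation, the explanation can often be found in a very small part of the class. For many functionals, two well-chosen models determine the minimax rate (Donoho and Liu, 1991).

Two fixed models are not enough for interactive problems, since they cannot account for the number of arms in a multi-armed bandit. Foster, Golowich and Han (2023, Remark 2.3), henceforth FGH, stress that their lower bounds escape this limitation by choosing the pair as a function of the algorithm. As the algorithm varies, these pairs may range over the whole class, so the argument does not locate the difficulty. This suggests a question:

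> *If a class is hard, how small a subclass must already be hard, and how hard must that subclass be?*

The answer gives the DEC an operational meaning. It also shows that the factor $\log|\mathcal M|$ in DEC upper bounds is one case of a general law relating a class to its subclasses.

### 1.1 Interactive Decision Making

We use the framework of Foster et al. (2021), with a finite decision space satisfying $|\Pi|\ge2$. A *model* $M$ assigns to each $\pi\in\Pi$ a law $M(\pi)$ on outcomes $z=(r,o)$, where $r\in[0,1]$ is a reward and $o$ is an arbitrary observation. In round $t$, the learner chooses $\pi_t$ and sees $z_t\sim M^\star(\pi_t)$. The unknown model $M^\star$ lies in a known class $\mathcal M$.

Write $f^M(\pi)$ for the mean reward, $v^M=\max_\pi f^M(\pi)$ for the optimal value, and $g^M=v^M-f^M$. We study two quantities.

- **PAC.** $N(\mathcal M,\Delta)$ is the least $T\ge1$ for which some $T$-round algorithm outputs $\hat\pi$ with $\mathbb P^M(g^M(\hat\pi)\le\Delta)\ge3/4$ for every $M\in\mathcal M$.
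- **Regret.** $R(\mathcal M,T)$ is the infimum over algorithms of $\sup_{M\in\mathcal M}\mathbb E^M\sum_{t\le T}g^M(\pi_t)$.

### 1.2 Background: Constrained Decision-Estimation Coefficient

Let $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Given a reference model $\bar M$, put $D^M(\pi)=D_{\mathsf H}^2(M(\pi),\bar M(\pi))$. We extend functions on $\Pi$ linearly to distributions $p,q$ on $\Pi$. FGH define

$$
\begin{aligned}
\textsf{p-dec}_\varepsilon(\mathcal M,\bar M)&=\inf_{p,q}\sup_{M\in\mathcal M}\{g^M(p):D^M(q)\le\varepsilon^2\},\\
\textsf{r-dec}_\varepsilon(\mathcal M,\bar M)&=\inf_{p}\sup_{M\in\mathcal M}\{g^M(p):D^M(p)\le\varepsilon^2\},
\end{aligned}
$$

where an empty supremum is zero. Taking suprema over $\bar M$ in the convex hull of $\mathcal M$, they set

$$
\textsf{p-dec}_\varepsilon(\mathcal M)=\sup_{\bar M}\textsf{p-dec}_\varepsilon(\mathcal M,\bar M),\qquad
\textsf{r-dec}_\varepsilon(\mathcal M)=\sup_{\bar M}\textsf{r-dec}_\varepsilon(\mathcal M\cup\{\bar M\},\bar M).
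$$

Let $N_{\rm dec}(\Delta)=\inf\{\varepsilon^{-2}:0<\varepsilon\le1,\ \textsf{p-dec}_\varepsilon(\mathcal M)\le\Delta\}$. Theorem 3.1 of FGH, with the exponential weights estimator, gives

$$
N(\mathcal M,\Delta)\lesssim N_{\rm dec}(\Delta)\log(2|\mathcal M|). \tag{1}
$$

### 1.3 Subclass Complexity and Overview of Results

Define

$$
N_m(\mathcal M,\Delta)=\sup_{\mathcal M'\subseteq\mathcal M,\ |\mathcal M'|\le m}N(\mathcal M',\Delta),
$$

and define $R_m(\mathcal M,T)$ in the same way. The algorithm may depend on the subclass.

**Theorem (informal).**

- *Lower bound: At horizon $T$, a subclass of $O(T\log|\Pi|)$ models is as hard as the DEC of $\mathcal M$ predicts. In general, that many models are needed.*
- *Upper bound: If $(N_m\log|\Pi|)^2\le m\le|\mathcal M|$, then*
$$
N_m\ \le\ N\ \lesssim\ N_m\cdot\frac{\log|\mathcal M|}{\log m}.
$$
*A factor $O(\log|\mathcal M|)$ already suffices when $m\ge N_m\log|\Pi|$. Below this threshold, the worst-case factor grows exponentially in $N_m\log|\Pi|/m$.*

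Thus the DEC measures the hardest subclass of polynomial size, up to a factor of order $\log T+\log\log|\Pi|$ that does not involve $|\mathcal M|$. The gap between the upper and lower bounds of FGH is, up to this factor, the possible growth of $N_m$ past that size. We determine which patterns of growth are possible. We do not give a formula for the pattern of an individual class, and our algorithms are not computationally efficient.

### 1.4 Preliminaries

Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\asymp$ hide universal constants. Since rewards are observed and lie in $[0,1]$,

$$
|f^M(\pi)-f^{\bar M}(\pi)|^2\le D^M(\pi). \tag{2}
$$

We abbreviate $\bar f=f^{\bar M}$ and $\bar v=v^{\bar M}$, and let $\bar\pi$ maximize $\bar f$.

### 1.5 Organization

Section 2 gives the lower bounds and Section 3 the upper bounds. Section 4 establishes their optimality and describes the growth of $N_m$. Section 5 compares with earlier work, and Section 6 gives further examples. Omitted proofs are in the appendices.

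## 2 Lower Bounds

### 2.1 Main Results

In this section $\mathcal M$ may be infinite. Fix $T\ge1$ and set

$$
\varepsilon=\frac1{50\sqrt T},\qquad m_T=\lceil 2500\,T\log|\Pi|\rceil .
$$

**Theorem 2.1 (Lower Bound: PAC).** *If $0\le\Delta<\textsf{p-dec}_\varepsilon(\mathcal M)-T^{-1/2}$, then $N_{m_T}(\mathcal M,\Delta)>T$.*

**Theorem 2.2 (Lower Bound: Regret).** *We have $R_{m_T}(\mathcal M,T)\ge\frac T4\,\textsf{r-dec}_\varepsilon(\mathcal M)-\sqrt T$.*

Passing to a subclass cannot increase the DEC. Applying (1) to subclasses, and Theorem 2.1 with $T=\lfloor N_{\rm dec}(2\Delta)/5000\rfloor$, gives a two-sided bound.

**Corollary 2.1.** *Let $\Delta\in(0,1]$ satisfy $N_{\rm dec}(2\Delta)\ge10^4\Delta^{-2}$. For every $m\ge N_{\rm dec}(2\Delta)\log|\Pi|$,*

$$
N_{\rm dec}(2\Delta)\ \lesssim\ N_m(\mathcal M,\Delta)\ \lesssim\ N_{\rm dec}(\Delta)\log m .
$$

**Proof techniques.** A strategy in a zero-sum game can be sparsified by sampling (Althöfer, 1994; Lipton and Young, 1994). In the game between algorithms and models, the resulting size is the logarithm of the number of algorithms, which is exponential in $T$ or infinite. We instead restrict to models whose optimal value exceeds that of $\bar M$. What remains of the DEC is then a bilinear game in $|\Pi|$ dimensions, and we sparsify that game.

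### 2.2 Proof of PAC Lower Bound (Theorem 2.1)

**Lemma 2.1.** *Let $\mathcal P$ be a nonempty compact convex set of distributions on $\Pi$. Let $\mathcal A$ be a set of models such that every $p\in\mathcal P$ has $D^M(p)\le2\varepsilon^2$ for some $M\in\mathcal A$. Then some $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\le m_T$ has the same property with $9\varepsilon^2$ in place of $2\varepsilon^2$.*

**Proof.** Finitely many of the open sets $\{p:D^M(p)<3\varepsilon^2\}$ cover $\mathcal P$. The minimax theorem then gives a finitely supported law $\mu$ on $\mathcal A$ such that $D^\mu:=\mathbb E_{M\sim\mu}D^M$ is at most $3\varepsilon^2$ on $\mathcal P$.

Draw $m=m_T$ models independently from $\mu$, and let $\hat D$ be the average of their functions $D^M$. Any random variable $X\in[0,1]$ has $\mathbb Ee^X\le e^{2\mathbb EX}$. Applying this to $X=D^M(\pi)/2$ gives

$$
\mathbb E\sum_{\pi}\exp\Big(\frac m2\big(\hat D(\pi)-2D^\mu(\pi)\big)\Big)\le|\Pi| .
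$$

So some sample satisfies $\hat D\le2D^\mu+2\log|\Pi|/m$ at every decision. For this sample, $\hat D(p)\le8\varepsilon^2$ for all $p\in\mathcal P$. ∎

The next lemma is a version of the known subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 2.2.** *Fix a $T$-round algorithm, and let $q$ be the average of the laws of $\pi_1,\dots,\pi_T$ under $\bar M$. For every model $M$ and event $E$,*

$$
\mathbb P^M(E)\ge\mathbb P^{\bar M}(E)-\sqrt{8T\,D^M(q)} .
$$

**Proof.** Take expectations under $\bar M$. Let $Y_t^2$, with $Y_t\geq 0$, be the likelihood ratio of $M$ to $\bar M$ for the first $t$ outcomes, using absolutely continuous parts. Then $Y_t^2$ is a supermartingale, and $\mathbb E[Y_t\mid\text{past},\pi_t]=Y_{t-1}(1-D^M(\pi_t)/2)$.

Let $\sigma$ be the first $t$ with $Y_t>2$, or $T$ if there is none. Since $Y_{t-1}\le2$ for $t\le\sigma$,

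$$
\mathbb E(1-Y_\sigma)^2\le2-2\,\mathbb EY_\sigma\le2T\,D^M(q).
$$

Also $Y_T^2\ge1-2|1-Y_\sigma|$. If $\sigma=T$ this follows from $y^2\ge2y-1$, and otherwise the right side is negative. Hence $\mathbb P^M(E)\ge\mathbb E[\mathbf 1_EY_T^2]\ge\mathbb P^{\bar M}(E)-2\,\mathbb E|1-Y_\sigma|$. ∎

**Proof of Theorem 2.1.** Choose $\bar M$ with $\textsf{p-dec}_\varepsilon(\mathcal M,\bar M)>\Delta+11\varepsilon$, and let

$$
\mathcal A=\{M\in\mathcal M:v^M>\bar v+\Delta+9\varepsilon\}.
$$

*Choosing the subclass.* As in Proposition D.3 of FGH, we exploit with the greedy decision $\bar\pi$. Given any $p$, explore with the equal mixture of $p$ and $\bar\pi$. The definition of the DEC gives $M\in\mathcal M$ with $D^M(p),D^M(\bar\pi)\le2\varepsilon^2$ and $g^M(\bar\pi)>\Delta+11\varepsilon$. By (2), this model lies in $\mathcal A$. Let $\mathcal A'$ be given by Lemma 2.1, with $\mathcal P$ the whole simplex.

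*Lower bounding the failure probability.* Fix a $T$-round algorithm. Let $q$ be as in Lemma 2.2, and let $p$ be the law of $\hat\pi$ under $\bar M$. Considering $(p+q)/2$, we find $M\in\mathcal A'$ with $D^M(p),D^M(q)\le18\varepsilon^2$.

By (2) and Markov's inequality, $|f^M(\hat\pi)-\bar f(\hat\pi)|\le9\varepsilon$ with probability at least $3/4$ under $\bar M$. On this event, $g^M(\hat\pi)\ge v^M-\bar v-9\varepsilon>\Delta$. By Lemma 2.2, the event has probability at least $3/4-12/50>1/2$ under $M$. ∎

## 3 Upper Bounds

We now build an algorithm for a finite class $\mathcal M$, with $|\mathcal M|\ge2$, from algorithms for its subclasses. For integers $m,n\ge1$, put

$$
x=\frac{m}{n\log|\Pi|},\qquad
K=\Big\lceil e^{4/x}\Big(1+\frac{\log|\mathcal M|}{\log(2+x)}\Big)\Big\rceil. \tag{3}
$$

### 3.1 Subclass Solvers

One definition covers both PAC and regret.

**Definition 3.1.** An *$n$-round task* consists of a stopping time $\tau\le n$, determined by the observed history, and a measurable set $G_M$ of transcripts $h=(\pi_1,z_1,\dots,\pi_\tau,z_\tau,\hat\pi)$ for each $M\in\mathcal M$. A run *succeeds* under $M$ if $h\in G_M$. The task is *$(m,\delta)$-solvable* if every list $L\in\mathcal M^m$ has an algorithm $\mathsf A_L$ that fails with probability at most $\delta$ under each member of $L$.

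We call one run a *block*. Let $\Lambda_M(h)$ be the product over $t\le\tau$ of the densities of $M(\pi_t)$ at $z_t$, with respect to a common dominating measure.

### 3.2 Algorithm and Upper Bound for PAC

> **Algorithm 1 (Subclass sampling).** The input is a prior $\mu_1$ on $\mathcal M$. For $b=1,\dots,Q$:
>
> 1. Draw a list $L_b$ of $m$ independent models from $\mu_b$.
> 2. Run $\mathsf A_{L_b}$ for one block, obtaining a transcript $h_b$.
> 3. Set $\mu_{b+1}(M)\propto\mu_b(M)\,\Lambda_M(h_b)\,\mathbf 1\{h_b\notin G_M\}$. If all weights vanish, set $\mu_{b+1}=\mu_b$.

The list usually does not contain the true model, and $\mathsf A_L$ comes with no guarantee outside its list. We show that each block nevertheless either succeeds or reveals information about the truth. For large $x$, it reveals about $\log x$ nats.

**Theorem 3.1 (Main Upper Bound: PAC).** *Let $\Delta\in(0,1]$ and $n\ge N_m(\mathcal M,\Delta)$. With $K$ as in (3),*

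$$
N(\mathcal M,2\Delta)\ \lesssim\ K\,(n+\Delta^{-2}).
$$

### 3.3 Proof of PAC Upper Bound (Theorem 3.1)

The obstacle is that $\mathsf A_L$ can tailor its decisions to $L$, so the list need not be representative of the prior along the resulting transcript. We handle this by drawing all potential outcomes first. Only $|\Pi|^{n+1}$ transcripts then remain possible, however large the observation space is.

Fix an $(m,\delta)$-solvable task and a prior $\mu$. Draw $M_0,M_1,\dots,M_m$ independently from $\mu$, and let $L=(M_1,\dots,M_m)$. Let $h$ be the transcript of $\mathsf A_L$ when the true model is $M_0$. Put

$$
\ell_M(h)=\frac{\Lambda_M(h)}{\sum_{M'}\mu(M')\Lambda_{M'}(h)},\qquad
\rho=\mathbb P(h\in G_{M_0}),\qquad I=\mathbb E\log\ell_{M_0}(h),
$$

with $\ell_M=0$ when the denominator vanishes. The posterior of $M_0$ given $(L,h)$ is $\mu(M)\ell_M(h)$. Thus $I$ is the mutual information between $M_0$ and $(L,h)$.

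**Lemma 3.1 (Success or information).** *For every $k>e$,*

$$
1-\rho\le\Big(\sqrt\delta+\sqrt{2k/x}\Big)^2+\frac I{\log k-1}. \tag{4}
$$

*If $\delta\le1/4$, then also*

$$
2\rho+7I\ge\tfrac14e^{-4/x}. \tag{5}
$$

**Proof.** *Change of measure.* Given $L$, the law of $h$ is the $\mu$-mixture of the laws of $\mathsf A_L$. For $M$ in the support of $\mu$, the law under $M$ has density $\ell_M$ with respect to this mixture. Hence, for all $\psi\ge0$,

$$
\mathbb E\,\psi(M_0,h)=\mathbb E\sum_M\mu(M)\ell_M(h)\psi(M,h),
\qquad
\mathbb E\,\frac1m\sum_{j=1}^m\ell_{M_j}(h)\mathbf 1\{h\notin G_{M_j}\}\le\delta. \tag{6}
$$

Let $\phi(y)=y\log y-y+1\ge0$. Since $\sum_M\mu(M)\ell_M(h)=1$ almost surely,

$$
I=\mathbb E\sum_M\mu(M)\,\phi(\ell_M(h)). \tag{7}
$$

*Comparing the list with the prior.* For a function $X(M,h)\in[0,1]$, write $\hat X(h)=\frac1m\sum_{j=1}^mX(M_j,h)$ and $\bar X(h)=\sum_M\mu(M)X(M,h)$. We claim that for all real $\lambda$,

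$$
\lambda\,\mathbb E\hat X(h)\le\log\big(1+(e^\lambda-1)\,\mathbb E\bar X(h)\big)+2/x. \tag{8}
$$

Let $\Phi=\lambda\hat X-\log(1+(e^\lambda-1)\bar X)$. For each fixed transcript $h'$, independence and the inequality $e^{\lambda X}\le1+(e^\lambda-1)X$ give $\mathbb E_Le^{m\Phi(h')}\le1$.

Generate the block from a table $Z=(z_{t,\pi})_{t\le n,\,\pi\in\Pi}$, whose entries are independent given $M_0$ and have $z_{t,\pi}\sim M_0(\pi)$. The table is independent of $L$. Given $Z$, the transcript is determined by the decisions and the output. It therefore lies in a set of at most $|\Pi|^{n+1}$ transcripts that does not depend on $L$. Summing over this set,

$$
\mathbb Ee^{m\Phi(h)}\le|\Pi|^{n+1}\le e^{2m/x}.
$$

Jensen's inequality gives $\mathbb E\Phi(h)\le2/x$, and concavity of the logarithm gives (8).

*Proof of (4).* Let $P=\mathbb P(h\notin G_{M_0},\ \ell_{M_0}(h)\le k)$, and take

$$
X(M,h)=k^{-1}\ell_M(h)\,\mathbf 1\{h\notin G_M,\ \ell_M(h)\le k\}.
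$$

By (6), $\mathbb E\bar X=P/k$ and $\mathbb E\hat X\le\delta/k$. For $t>0$, inequality (8) with $\lambda=-t$ gives $(1-e^{-t})P\le t\delta+2k/x$. Since $1-e^{-t}\ge t/(1+t)$,

$$
P\le\inf_{t>0}\,(1+t)\Big(\delta+\frac{2k}{xt}\Big)=\Big(\sqrt\delta+\sqrt{2k/x}\Big)^2 .
$$

For $y>k$ we have $\phi(y)\ge y(\log k-1)$. So (6) and (7) give $\mathbb P(\ell_{M_0}(h)>k)\le I/(\log k-1)$. Adding the two bounds proves (4).

*Proof of (5).* Take $X(M,h)=\mathbf 1\{\ell_M(h)<1/2\text{ or }h\in G_M\}$. Since $\phi>1/7$ on $[0,1/2]$,

$$
1-2\ell_M\mathbf 1\{h\notin G_M\}\ \le\ X\ \le\ 7\phi(\ell_M)+2\ell_M\mathbf 1\{h\in G_M\}.
$$

Thus $\mathbb E\hat X\ge1/2$ and $\mathbb E\bar X\le7I+2\rho$. With $\lambda=\log4+4/x$, inequality (8) forces $(e^\lambda-1)\mathbb E\bar X\ge1$. This proves (5). ∎

For $\delta=1/4$, the two estimates combine into

$$
\rho+\frac{I}{\log(2+x)}\ \ge\ \frac{e^{-4/x}}{260}. \tag{9}
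$$

For $x<10^4$, this follows from (5), because $7\log(2+x)\le65$. For $x\ge10^4$, take $k=x/32$ in (4). Then $\log k-1\ge\frac12\log(2+x)$, so $\rho+2I/\log(2+x)\ge7/16$.

**Proposition 3.1.** *For any $(m,1/4)$-solvable $n$-round task, there is a procedure with $Q=2600K$ blocks such that, under every $M\in\mathcal M$, some block succeeds with probability at least $7/8$.*

**Proof.** First let $M^\star\sim\mu_1$ for an arbitrary prior $\mu_1$, and run Algorithm 1. Let $E_b$ be the event that all blocks before $b$ fail under $M^\star$. Given $E_b$ and the earlier lists and transcripts, Bayes' rule shows that $M^\star\sim\mu_b$. Under this conditioning, block $b$ is the experiment of Lemma 3.1. Denote its two quantities by $\rho_b$ and $I_b$.

Since $\mathbb E[\mathbf 1_{E_b}\rho_b]=\mathbb P(E_b\setminus E_{b+1})$, we have $\sum_b\mathbb E[\mathbf 1_{E_b}\rho_b]\le1$.

Write $\mathrm{Ent}$ for Shannon entropy. Under the same conditioning, the expected entropy of $M^\star$ after seeing $(L_b,h_b)$ is $\mathrm{Ent}(\mu_b)-I_b$. Conditioning also on whether the block succeeded cannot increase it. Therefore

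$$
\mathbb E[\mathbf 1_{E_{b+1}}\mathrm{Ent}(\mu_{b+1})]\le\mathbb E[\mathbf 1_{E_b}(\mathrm{Ent}(\mu_b)-I_b)],
$$

and so $\sum_b\mathbb E[\mathbf 1_{E_b}I_b]\le\log|\mathcal M|$. Multiplying (9) by $\mathbf 1_{E_b}$ and summing gives

$$
Q\,\mathbb P(E_{Q+1})\le\sum_{b\le Q}\mathbb P(E_b)\le260K .
$$

Thus every prior admits a procedure with average failure probability at most $1/10$.

Procedures can be mixed, so their vectors of failure probabilities form a convex subset of $\mathbb R^{\mathcal M}$. If this set missed $(-\infty,1/8)^{\mathcal M}$, a separating hyperplane would give a prior under which every procedure fails with probability at least $1/8$. This is a contradiction. ∎

**Proof of Theorem 3.1.** Apply Proposition 3.1 with $\tau=n$ and $G_M=\{h:g^M(\hat\pi)\le\Delta\}$. After $Qn$ rounds we have $Q$ candidates, one of which is $\Delta$-optimal with probability at least $7/8$. Median elimination (Even-Dar, Mannor and Mansour, 2006) uses $O(Q/\Delta^2)$ further rounds and, with probability at least $7/8$, returns a candidate whose mean is within $\Delta$ of the best candidate's. ∎

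### 3.4 Upper Bound for Regret

For regret, unsuccessful blocks must also be cheap. We use epochs of doubling length, and interrupt a block when its rewards fall behind a value certified in earlier epochs. Both devices appear in FGH (Algorithm 2 and Lemma B.2).

**Theorem 3.2 (Main Upper Bound: Regret).** *For all $m,n\ge1$, with $K$ as in (3),*

$$
R(\mathcal M,Kn)\ \lesssim\ K\Big(\sum_{j=0}^{\lfloor\log_2n\rfloor}R_m(\mathcal M,2^j)+\sqrt{n\log(2Kn)}\Big).
$$

No regularity condition is needed. The sum is always $O(R_m(\mathcal M,n)\log2n)$. If all subclasses of $m$ models have regret at most $\sqrt{Ct}$ at every horizon $t\le n$, the bound at $T=Kn$ is $O\big(\sqrt{(C+\log2T)KT}\big)$.

### 3.5 Upper Bound for General Objectives

For large $x$, the reduction needs no reward feedback and does not weaken the target.

**Theorem 3.3.** *Assign an arbitrary target set $\Pi_M\subseteq\Pi$ to each model. Suppose that every subclass of at most $m$ models has an $n$-round algorithm whose output misses the target with probability at most $\delta$. If $\eta\in(0,1)$ and $x\ge(13/\eta)^4$, then $\mathcal M$ has an algorithm that misses the target with probability at most $\delta+\eta$ and uses*

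$$
n\Big\lceil\frac{9\log|\mathcal M|}{\eta\log x}\Big\rceil\ \text{ rounds.}
$$

## 4 Subclass Complexity: Structural Properties

### 4.1 Optimality of the Bounds

The subclass size in Section 2 is optimal up to a constant factor, for both PAC and regret.

**Proposition 4.1.** *For every $\kappa\in(0,1)$ there is $c>0$ such that the following holds for arbitrarily large $T$ and $|\Pi|$. Some class has $\textsf{r-dec}_\varepsilon\ge\textsf{p-dec}_\varepsilon\ge1/2$ at $\varepsilon=1/(50\sqrt T)$. Yet in every subclass of at most $cT\log|\Pi|$ models, the optimal decision can be identified with certainty in $\kappa T$ rounds.*

A single construction accounts for both factors in $K$.

**Theorem 4.1.** *Let $n,s,B$ be powers of two with $B\ge2$ and $s\ge\log n$. Let $u\ge0$ and $d\ge2\log_2(nsB)+8$ be integers, and put $m=2^uns$. There is a class with $|\mathcal M|\le2^d$ and $\log|\Pi|\asymp s\log B$ such that, for all $\Delta\in[0,1)$,*

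$$
N_m(\mathcal M,\Delta)\le21n,\qquad N(\mathcal M,\Delta)\ge\frac n{16}\min\Big\{B,\frac du\Big\}.
$$

Here $d/0=\infty$. When Theorem 3.1 is applied to this class with $21n$ rounds and $\Delta=1/4$, we have $x\asymp2^u/\log B$.

- **Small $x$.** With $u=0$, the class needs $n\,e^{\Omega(1/x)}$ rounds. The first factor in $K$ is therefore necessary, up to the constant in the exponent.
- **Large $x$.** With $u\ge1$ and $d\le B<2d$, it needs
$$
\Omega\Big(\frac{n\log|\mathcal M|}{\log(2+x\log\log|\mathcal M|)}\Big)
$$
rounds. For $m\le|\mathcal M|$, this matches $Kn$ up to a constant when $x\ge\log\log|\mathcal M|$. It matches up to a factor $O(\log\log\log|\mathcal M|)$ for all $x\ge1$.

### 4.2 Growth of Subclass Complexity

In this subsection $\mathcal M$ may be infinite unless $|\mathcal M|$ appears. Apply Theorem 3.1 to subclasses of size $m'$. Under the following hypothesis, $x\ge\sqrt m$.

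**Corollary 4.1.** *Let $\Delta\in(0,1]$, $m'\ge m\ge2$ and $m\ge(N_m(\mathcal M,\Delta)\log|\Pi|)^2$. Then*

$$
\frac{N_{m'}(\mathcal M,2\Delta)}{\log m'}\ \lesssim\ \frac{N_m(\mathcal M,\Delta)+\Delta^{-2}}{\log m}.
$$

So $N_m$ increases with $m$, while $N_m/\log m$ essentially decreases. There are no further constraints in this range.

**Theorem 4.2.** *Let $10\le u_0\le u_1$, and let $\varphi:\{u_0,\dots,u_1\}\to[1,\infty)$ be nondecreasing, with $\varphi(u)/u$ nonincreasing and $\varphi(u)\le2^{u/2}$. There is a class with $\log|\mathcal M|\asymp\log|\Pi|\asymp u_1$ such that*

$$
N_{2^u}(\mathcal M,\Delta)\asymp\varphi(u)\qquad\text{for all }u_0\le u\le u_1\text{ and }\Delta\in[0,1).
$$

Any $m$ models can be learned in $O(m/\Delta^2)$ rounds by comparing their optimal decisions. A polynomial improvement on this linear dependence automatically becomes a logarithmic dependence.

**Corollary 4.2.** *Let $a\ge1$, $\alpha\in[0,1)$ and $\Delta\in(0,1]$. If $N_m(\mathcal M,\Delta)\le am^\alpha$ for all $m$, then*

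$$
N(\mathcal M,2\Delta)\lesssim\Big(\big(a\log^\alpha(2|\Pi|)\big)^{\frac1{1-\alpha}}+\Delta^{-2}\Big)\log(2|\mathcal M|).
$$

**Proof.** Use Theorem 3.1 with $m=\lceil(a\log(2|\Pi|))^{1/(1-\alpha)}\rceil$ and $n=N_m\le am^\alpha$. These choices give $x\ge1$. ∎

## 5 Improvement over Prior Work

**Bounds from prior work.** The closest results are those of FGH. Glasgow and Rakhlin (2023) remove a logarithmic factor from the regret lower bound for Gaussian bandits, using a stopping argument that we borrow in Appendix A. Chen et al. (2024) unify DEC lower bounds with Fano's method. For convex classes, they also replace $\log|\mathcal M|$ in the upper bound by the logarithm of a fractional covering number. Xu (2026) gives conditions under which upper and lower bounds based on whole trajectories match. We are not aware of earlier results in this framework that compare a class with its subclasses of a prescribed size.

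**Our improvement.** Let $C(N_{\rm dec}(\Delta)\log|\Pi|)^2\le m\le|\mathcal M|$ for a large constant $C$. By (1), we may take $n\asymp N_{\rm dec}(\Delta)\log m$ in Theorem 3.1, and then $x\ge m^{1/4}$. The factors of $\log m$ cancel, giving

$$
N(\mathcal M,2\Delta)\lesssim(N_{\rm dec}(\Delta)+\Delta^{-2})\log|\mathcal M|.
$$

Apart from the doubled accuracy parameter and the term $\Delta^{-2}$, Theorem 3.1 is therefore at least as strong as (1) for every such $m$. Any saving over (1) that holds for subclasses passes to the whole class. The saving can be polynomial.

**Example 5.1.** For an integer $a\ge32$, apply Theorem 4.2 with $\varphi(u)=\max\{a,u\}$, $u_0=\lceil2\log_2a\rceil$ and $u_1=a^2$. Take $\Delta=1/4$.

- Theorem 3.1 with $m=2^a$ gives $O(a^2)$ rounds, which is optimal.
- Applying (1) to subclasses of size $2^{u_0}$ shows that $N_{\rm dec}\gtrsim a/\log a$. So the bound (1) for the whole class is $\Omega(a^3/\log a)$.

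The fractional covering number does not help here. Each decision is the only good decision for some model, so that number equals $|\Pi|=2^{\Theta(a^2)}$.

### 5.1 Additional Related Work

Several ingredients have antecedents. Sampling a subproblem, solving it and reweighting is the pattern of Clarkson's (1995) linear programming algorithm. Approximating a mixture by a random sample of its components is the idea of soft covering (Wyner, 1975). The exponential moment behind (8) is that of Catoni (2007), and the entropy accounting follows Russo and Van Roy (2016).

For exact learning with membership queries, the extended teaching dimension (Hegedűs, 1995) gives a noiseless analogue of (1). In complexity theory, extracting a small instance that is hard for its size is called hardness condensation (Buresh-Oppenheim and Santhanam, 2006; Göös et al., 2024). Theorem 3.1, read in the contrapositive, is such a statement for decision making.

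## 6 Additional Examples

**Hidden rewards.** When rewards are unobserved, Foster, Foster, Golowich and Rakhlin (2023) show that DEC bounds have additional gaps, which no measure based on pairwise divergences can close. Theorem 3.3 applies unchanged. If subclasses of $Cn\log|\Pi|$ models can be learned in $n$ rounds with error $1/4$, for a suitable constant $C$, then the class can be learned in $O(n\log|\mathcal M|)$ rounds with error $1/3$.

**Composite testing.** Consider testing between two finite families $\mathcal H_0,\mathcal H_1$ from independent samples. Only the binary output depends on the list, so the table in Lemma 3.1 leaves two possible transcripts. The lemma and Theorem 3.3 therefore hold with $x=m$.

Suppose that $m$ exceeds a universal constant and that every subproblem with $m$ distributions can be tested with $n$ samples and error $1/4$. Then the full problem can be tested with error $1/3$ from

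$$
O\Big(n\Big\lceil\frac{\log(|\mathcal H_0|+|\mathcal H_1|)}{\log m}\Big\rceil\Big)
$$

samples. The familiar bound from pairwise separation and a union bound is the case of constant $m$.

## A Omitted Proofs from Section 2

**Proof of Theorem 2.2.** Fix $\bar M$ and let $\gamma=\textsf{r-dec}_\varepsilon(\mathcal M\cup\{\bar M\},\bar M)$. It suffices to prove $R_{m_T}(\mathcal M,T)\ge T\gamma/4-\sqrt T$, so we may assume $\gamma>4/\sqrt T$. We use the identity

$$
g^M=(v^M-\bar v)+g^{\bar M}+(\bar f-f^M). \tag{10}
$$

*Choosing the subclass.* Let

$$
\mathcal P=\{p:g^{\bar M}(p)\le\gamma/2\},\qquad
\mathcal A=\{M\in\mathcal M:v^M-\bar v\ge\gamma/2-2\varepsilon\}.
$$

For each $p\in\mathcal P$, some $M\in\mathcal M\cup\{\bar M\}$ has $D^M(p)\le\varepsilon^2$ and $g^M(p)>\gamma-\varepsilon$. This model is not $\bar M$, since $\gamma-\varepsilon>\gamma/2$. By (2) and (10), it lies in $\mathcal A$. Let $\mathcal A'$ be given by Lemma 2.1.

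*Stopping the algorithm.* Fix an algorithm. Let $\tau$ be the first $t$ with $\sum_{i\le t}g^{\bar M}(\pi_i)>T\gamma/2-1$, or $T$ if there is none. Modify the algorithm to play $\bar\pi$ after time $\tau$. Its average decision law $q$ under $\bar M$ then lies in $\mathcal P$. Choose $M\in\mathcal A'$ with $D^M(q)\le9\varepsilon^2$.

By (2) and Markov's inequality, $\sum_{t\le T}|f^M(\pi_t)-\bar f(\pi_t)|\le12\varepsilon T$ with probability at least $3/4$ under $\bar M$. On this event, sum (10) over $t\le\tau$. The first two terms are nonnegative. If $\tau=T$, the first contributes at least $T(\gamma/2-2\varepsilon)$. Otherwise the second contributes at least $T\gamma/2-1$. In either case,

$$
\sum_{t\le\tau}g^M(\pi_t)\ge T\gamma/2-1-14\varepsilon T\ge T\gamma/2-2\sqrt T .
$$

By Lemma 2.2, this inequality holds with probability at least $1/2$ under $M$. The original and modified algorithms agree through time $\tau$, and $g^M\ge0$. So the original algorithm has expected regret at least $T\gamma/4-\sqrt T$ under $M$. ∎

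## B Omitted Proofs from Section 3

### B.1 Proof of Regret Upper Bound (Theorem 3.2)

Let $Q=2600K$ and $H=2Qn$. For $0\le j\le\lfloor\log_2n\rfloor$, put

$$
n_j=2^j,\quad \Gamma_j=4\big(R_m(\mathcal M,n_j)+1\big),\quad \xi_j=\sqrt{n_j\log H},\quad \beta_j=\Gamma_j+2\xi_j+1 .
$$

**The algorithm.** Epoch $j$ consists of $Q$ slots of $n_j$ rounds each. The total length lies between $Kn$ and $H$, so it suffices to bound the regret of the whole run.

The algorithm enters epoch $j$ with a benchmark $w_j\in[0,1]$ and a distribution $p_j$. Initially $w_0=0$ and $p_0$ is arbitrary. Define a task as follows. Let $\tau$ be the first $t\le n_j$ with $\sum_{i\le t}(w_j-r_i)>\Gamma_j+\xi_j$, or $n_j$ if there is none, and let

$$
G_M=\Big\{h:\sum_{t\le\tau}g^M(\pi_t)\le\Gamma_j\Big\}.
$$

Every list has an algorithm with expected regret at most $\Gamma_j/4$ at horizon $n_j$. By Markov's inequality, the task is $(m,1/4)$-solvable. Epoch $j$ proceeds as follows.

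1. Run the procedure of Proposition 3.1, one block per slot. Fill the remaining $n_j-\tau$ rounds of each slot by sampling from $p_j$, and ignore their outcomes.
2. Each block with $\tau=n_j$ proposes the benchmark $\lfloor\sum_tr_t-\xi_j\rfloor/n_j$, paired with the empirical distribution of its decisions.
3. Among $(w_j,p_j)$ and the proposals, let $(w_{j+1},p_{j+1})$ be a pair with the largest benchmark.

Because of the rounding, only finitely many tasks can arise.

**Controlling the noise.** Fix the true model and drop its superscript. Call a slot of epoch $j$ *typical* if $|\sum_{i\le t}(r_i-f(\pi_i))|\le\xi_j$ for all $t\le n_j$. By the maximal Azuma–Hoeffding inequality, a slot is atypical with probability at most $2/H^2$. There are at most $H$ slots, so runs containing an atypical slot contribute at most $2$ to the expected regret.

Let $\mathcal E_j$ be the event that all slots before epoch $j$ are typical. On this event, $w_j\le f(p_j)\le v$. Put $y_j=\mathbb E[(v-w_j)\mathbf 1_{\mathcal E_j}]$.

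**The benchmark improves.** On $\mathcal E_{j+1}$, a successful block of epoch $j$ has

$$
\sum_{t\le\tau}(w_j-r_t)\le\sum_{t\le\tau}g(\pi_t)+\xi_j\le\Gamma_j+\xi_j .
$$

It therefore has $\tau=n_j$, and it proposes a benchmark of at least $v-\beta_j/n_j$. Given the past, the epoch contains no successful block with probability at most $1/8$. Benchmarks never decrease, so

$$
y_{j+1}\le\beta_j/n_j+y_j/8 .
$$

Multiplying by $n_{j+1}$ gives $n_{j+1}y_{j+1}\le2\beta_j+n_jy_j/4$. Since $y_0\le1$, it follows that $\sum_jn_jy_j\le\frac43\big(1+2\sum_j\beta_j\big)$.

**Summing the regret.** The expected regret of a slot is the expectation of $\sum_{t\le\tau}g(\pi_t)+(n_j-\tau)g(p_j)$. The stopping rule ensures $\sum_{t\le\tau}(w_j-r_t)\le\Gamma_j+\xi_j+1$. When all slots are typical, this gives

$$
\sum_{t\le\tau}g(\pi_t)+(n_j-\tau)g(p_j)\le n_j(v-w_j)+\beta_j .
$$

The total expected regret is therefore at most $2+Q\sum_j(n_jy_j+\beta_j)\lesssim K\sum_j\beta_j$. Finally, $\sum_j(\xi_j+1)\lesssim\sqrt{n\log(2Kn)}$. ∎

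### B.2 Proof of Theorem 3.3

Let $Q=\lceil9\log|\mathcal M|/(\eta\log x)\rceil$, $\tau=n$ and $G_M=\{h:\hat\pi\in\Pi_M\}$. Fix a prior and run Algorithm 1 without the indicator in step 3, so that $\mu_b$ is the ordinary posterior. Return the output of a uniformly random block. The chain rule for mutual information gives $\sum_b\mathbb EI_b\le\log|\mathcal M|$.

Take $k=\sqrt x$ in (4). The assumption on $x$ gives $\sqrt{2k/x}\le\eta/9$ and $\log k-1\ge\frac13\log x$. The average failure probability is thus at most

$$
\big(\sqrt\delta+\eta/9\big)^2+\frac{3\log|\mathcal M|}{Q\log x}\le\delta+\frac{2\eta}3 .
$$

The separation argument in Proposition 3.1 then gives one algorithm with failure probability below $\delta+\eta$ under every model. ∎

## C Omitted Proofs from Section 4

### C.1 A Family of Model Classes

Let $n,s,B$ be powers of two with $B\ge2$. Let $W=nsB$, let $d\ge2\log_2W+8$ be an integer, and let $\lambda\ge0$. Define a class $\mathcal F(d,n,s,B,\lambda)$ as follows.

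- **Models** are indexed by $\theta\in\mathbb F_2^d$. The first $\log_2W$ coordinates encode a *location* $\iota\in[W]$.
- **Decisions.** Partition $[W]$ into $n$ groups of size $sB$. A decision is a nonempty subset $S$ of one group, with $|S|\le s$.
- **Rewards.** The reward is $\mathbf 1\{S=\{\iota\}\}$.
- **Observations.** The learner sees $\iota$ if $\iota\in S$, and $\perp$ otherwise. It also sees a $\mathrm{Poisson}(\lambda)$ number of equations $(a,\langle a,\theta\rangle)$, with the vectors $a$ independent and uniform in $\mathbb F_2^d$.

For $\Delta<1$, the only $\Delta$-optimal decision is $\{\iota\}$. The class has at most $2^d$ models, with equality when $\lambda>0$. Also $B^s\le|\Pi|\le n(eB)^s$, so $\log|\Pi|\asymp s\log B$ when $s\ge\log n$.

**Lemma C.1.** *This class has the following properties.*

1. *For $\Delta\in[0,1)$, $N(\mathcal F,\Delta)\ge\min\{nB/8,\ d/(16\lambda)\}$.*
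2. *Any $k$ locations can be covered by at most $n+k/s$ decisions.*
3. *If $\lambda>0$ and $k\ge1$, then $\lceil12k/\lambda\rceil$ rounds supply at least $k$ equations with probability at least $7/8$. Each incorrect $\theta'$ satisfies $k$ random equations with probability $2^{-k}$.*

**Proof.** For the second claim, cover each group separately. The third follows from Chebyshev's inequality and the uniformity of $\langle a,\theta-\theta'\rangle$.

For the first, draw $\theta$ uniformly and consider a $t$-round algorithm with $t+1\le nB/4$ and $\lambda t\le d/16$. The equations do not depend on the decisions, so we may reveal them at the start. With probability at least $7/8$, there are at most $d/2$ of them.

In that case there are fewer than $2^{d/2}$ nontrivial linear combinations of their coefficient vectors. Each is uniform, so it lies in the span of the first $\log_2W$ coordinate vectors with probability $W2^{-d}\le2^{-d/2-4}$. With probability at least $15/16$ none does, and then $\iota$ is uniform given the equations.

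Now fix the algorithm's randomness and follow the branch on which every answer is $\perp$. The queries and the output on this branch cover at most $(t+1)s\le W/4$ locations, and the algorithm fails at every other location. Its success probability is at most $\frac18+\frac1{16}+\frac14<\frac34$. Thus $t=N(\mathcal F,\Delta)$ must violate one of the two assumed inequalities. Since $t\ge(t+1)/2$, the claim follows. ∎

### C.2 Omitted Proofs

**Proof of Proposition 4.1.** Take $\lambda=0$, $s\ge\log n$ and $T=\lceil2n/\kappa\rceil$. Let $B$ be the least power of two above $60000/\kappa$, so that $\varepsilon^2\ge8/(nB)$.

By Lemma C.1, any subclass of at most $ns$ models is solved with certainty in $2n\le\kappa T$ rounds. Moreover $ns\ge cT\log|\Pi|$, where $c$ depends only on $\kappa$.

Let $\bar M$ be the uniform mixture. For a decision $S$, we have $D^M(S)\le2s/W$ if $\iota\notin S$, and $D^M(S)\le2$ otherwise. The average over locations is thus at most $4s/W=4/(nB)$. For any $p$ and $q$, at least half of the locations therefore satisfy $D^M(q)\le\varepsilon^2$. For one of them, $p$ gives the decision $\{\iota\}$ probability at most $2/W\le1/2$. Hence $\textsf{p-dec}_\varepsilon\ge1/2$. The inequality $\textsf{r-dec}_\varepsilon\ge\textsf{p-dec}_\varepsilon$ is immediate from the definitions. ∎

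**Proof of Theorem 4.1.** Take $\lambda=u/n$. The lower bound is the first claim of Lemma C.1.

Given a subclass of at most $2^uns$ models, spend $12n$ rounds collecting equations. We obtain at least $u$ with probability at least $7/8$. The expected number of incorrect models consistent with the first $u$ is at most $ns$. So, with conditional probability at least $7/8$, at most $8ns$ models survive, including the truth. Their locations can be searched in $9n$ further rounds. ∎

**Proof of Theorem 4.2.** Let $\mathcal M$ be the union over $u_0\le d\le u_1$ of

$$
\mathcal F_d=\mathcal F\big(d,\,1,\,1,\,2^{\lfloor d/2\rfloor-4},\,d/\varphi(d)\big).
$$

All of these classes use the largest of their decision spaces, and each observation also announces $d$. For a smaller class, the added decisions always return $\perp$ and reward zero, so Lemma C.1 is unaffected.

The subclass $\mathcal F_u$ has $2^u$ models. Since $\varphi(u)\le2^{u/2}$, Lemma C.1 gives $N(\mathcal F_u,\Delta)\gtrsim\varphi(u)$.

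Conversely, take any subclass of at most $2^u$ models. One round reveals $d$ and leaves at most $2^k$ candidates, where $k=\min\{u,d\}$. Then $k+3$ equations isolate the truth with probability at least $7/8$. With probability at least $7/8$, they arrive within $\lceil12(k+3)\varphi(d)/d\rceil$ rounds. The two monotonicity assumptions give $k\varphi(d)/d\le\varphi(k)\le\varphi(u)$, so $O(\varphi(u))$ rounds suffice. ∎
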